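\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp lower bounds on the failure of the saddlepoint approximation to factor over sample paths of bounded integer-valued processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
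Goodman showed that, for recursively compounded processes, the multivariate saddlepoint approximation to a sample path probability is the product of the one-step conditional saddlepoint approximations. This paper gives lower bounds that limit any extension of that identity, exact or approximate. Let $S$ be the sum of $m$ i.i.d.\ copies of a finitely supported, aperiodic process with scalar integer-valued steps and arbitrary dependence on the past.

The first result is a gap theorem. Either all one-step conditional cumulant generating functions are affine in the past, and the two approximations for $S$ agree for every $m$; or, away from the boundary of the support, their ratio is $1+\delta/m+O(m^{-2})$ for a non-constant analytic function $\delta$. No intermediate rate occurs. This remains true when compound Poisson terms with finitely many jump sizes are added.

The second result, for finite support, allows arbitrary factors. The multivariate approximation is a function of the past and present times a function of the present and future exactly when one of these two sides has a conditional cumulant generating function, given the rest, that is affine in the present alone. Otherwise, for large $m$, every such product is wrong by a factor $e^{cm}$ on some sample path. An example built from random forests shows that this last bound can fail for infinite support.
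\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^N$ with moment generating function (MGF) $M_X(s)=\E(e^{s\cdot X})$ and cumulant generating function (CGF) $K_X=\log M_X$. For a smooth convex function $K$, put
\begin{equation}\label{SPA}
  \hat f[K](x)=\frac{\exp(K(\hat s)-\hat s\cdot x)}{\sqrt{\det(2\pi K''(\hat s))}},
  \qquad\text{where } K'(\hat s)=x .
\end{equation}
Then $\hat f_X=\hat f[K_X]$ is the \emph{saddlepoint approximation} to the mass function $f_X$; see \cite{Daniels,Butler}.

When the coordinates of $X$ are the successive values of a process, \eqref{SPA} can be used once for the whole path, or $N$ times for the conditional laws of the steps. Goodman \cite{Goodman} proved that the results coincide for \emph{recursively compounded} processes, a class that includes branching processes with immigration and integer autoregressions. We ask how much further such a factorisation can go.

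To measure failure we use the usual asymptotic setting. Let $S=(S_1,\dotsc,S_N)$ be the sum of $m$ independent copies of $X$, write $z_{<n}=(z_1,\dotsc,z_{n-1})$ and so on, and set
\begin{equation}\label{Ratio}
  R_m(z)=\frac{\hat f_S(z)}{\prod_{n=1}^N \hat f_{S_n\,|\,S_{<n}=z_{<n}}(z_n)} .
\end{equation}
If $X$ is a branching process with one ancestor, then $S$ is the same process with $m$ ancestors, and $R_m=1$. For general $X$, numerator and denominator both approximate $f_S(z)$ with relative error $O(1/m)$. An approximate version of Goodman's identity therefore has content only if it gives $R_m=1+o(1/m)$.

\begin{example}[Genotype counts]\label{ex:HW}
Let $X_1\sim\mathrm{Binomial}(2,\frac12)$ be the number of copies of an allele carried by an individual, and let $X_2$ indicate the event $X_1=2$. In a sample of size $m$, the law of $S_2$ given $S_1$ is the one used in the exact test of Hardy--Weinberg equilibrium. A calculation in Section~\ref{ss:Correction} gives
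\begin{equation}\label{HW}
  \log R_m(m,my)=\frac{1-y}{8y}\cdot\frac1m+O(m^{-2}),\qquad 0<y<\tfrac12 .
\end{equation}
Here the two approximations differ from each other at the same order as they differ from the truth.
\end{example}

We show that, among bounded aperiodic integer-valued processes, the behaviour in Example~\ref{ex:HW} is the only alternative to exact equality. We then determine, for the same processes, when $\hat f_S$ can be separated at a given time into factors of any kind, and show that otherwise it is exponentially far from every such product.

\section{Main results}

\subsection{Affine processes and splitting times}

Throughout, $X=(X_1,\dotsc,X_N)$ takes values in $\Z^N$, with $N\geq2$. An initial value $X_0$, if there is one, is held fixed. We write $\Omega$ for the interior of the convex hull of the support of $X$.

\begin{definition}
The process $X$ is \emph{aperiodic} if the differences of its support points generate $\Z^N$. It is of \emph{polynomial type} if $M_X$ is finite everywhere and
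\[
  M_X(s)=P(e^{s_1},\dotsc,e^{s_N})\exp Q(e^{s_1},\dotsc,e^{s_N})
\]
for Laurent polynomials $P$ and $Q$.
\end{definition}

Every finitely supported process is of polynomial type, with $Q=0$. So is its sum with an independent compound Poisson vector having finitely many jump sizes.

\begin{definition}
Step $n\geq 2$ is \emph{affine} if there are functions $\alpha\colon\R\to\R$ and $g\colon\R\to\R^{n-1}$ such that
\begin{equation}\label{Affine}
  K_{X_n\,|\,X_{<n}=x}(t)=\alpha(t)+g(t)\cdot x
\end{equation}
for all $t$ and all $x$ in the support of $X_{<n}$. The process is \emph{affine} if steps $2,\dotsc,N$ are affine.

For $1<n<N$, the process \emph{splits at time $n$} if at least one of the two conditional CGFs
\[
  K_{X_{>n}\,|\,X_{\leq n}=x_{\leq n}}(t),\qquad K_{X_{<n}\,|\,X_{\geq n}=x_{\geq n}}(t)
\]
has the form $\alpha(t)+x_n g(t)$ for all support points $x$.
\end{definition}

Recursively compounded processes are affine, and \eqref{Affine} is the property that drives the first proof in \cite{Goodman}. Splitting is symmetric under time reversal, and it implies the Markov property at time $n$.

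\subsection{Main result: products of one-step approximations}

\begin{theorem}\label{T:Gap}
Let $X$ be aperiodic and of polynomial type. There is a real-analytic function $\delta$ on $\Omega$ such that, as $m\to\infty$,
\begin{equation}\label{Expansion}
  \log R_m(z)=\frac{\delta(z/m)}{m}+O(m^{-2}),
\end{equation}
uniformly over $z\in\Z^N$ with $z/m$ in a compact subset of $\Omega$. Moreover:
\begin{enumerate}
\item[(i)] If $X$ is affine, then $R_m(z)=1$ for all $m\geq1$ and all $z\in m\Omega$ in the support of $S$.
\item[(ii)] If $X$ is not affine, then $\delta$ is not constant. In particular, $\{\delta\neq0\}$ is open and has full Lebesgue measure in $\Omega$, and for each compact subset $C$ of it there are $c,c'>0$ such that
\[
  \frac cm\leq|\log R_m(z)|\leq\frac{c'}m\qquad\text{for all large $m$ and all $z\in\Z^N\cap mC$.}
\]
\end{enumerate}
\end{theorem}

For large $m$, every $z$ in \eqref{Expansion} is a sample path of positive probability, and $R_m(z)$ is defined. Part (i) follows from Goodman's argument; the new assertion is (ii). It says that, for a single given law, agreement to order $o(1/m)$ forces exact agreement for every $m$. Because $\delta$ is not constant, rescaling either approximation by a normalising constant does not improve the rate.

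\subsection{Main result: arbitrary products}

Theorem~\ref{T:Gap} concerns one particular product. Next we allow any product of the form
\begin{equation}\label{Product}
  \phi(z_{\leq n})\,\psi(z_{\geq n}),
\end{equation}
where $\phi$ and $\psi$ are positive functions that may depend on $m$.

\begin{theorem}\label{T:Split}
Let $X$ be aperiodic and finitely supported, and let $1<n<N$.
\begin{enumerate}
\item[(i)] If $X$ splits at time $n$, then $\hat f_S$ has the form \eqref{Product} on $m\Omega$ for every $m\geq1$.
\item[(ii)] If $X$ does not split at time $n$, then there is no $m\geq1$ for which $\hat f_S$ has the form \eqref{Product} on a non-empty open subset of $m\Omega$. Furthermore, there are $c>0$ and a compact set $C\subset\Omega$ such that, for all large $m$,
\begin{equation}\label{ExpBound}
  \inf_{\phi,\psi}\ \max_{z\in\Z^N\cap mC}\left|\log\frac{\hat f_S(z)}{\phi(z_{\leq n})\psi(z_{\geq n})}\right|\geq cm .
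\end{equation}
The same bound holds with $f_S$ in place of $\hat f_S$.
\end{enumerate}
\end{theorem}

The order in \eqref{ExpBound} is sharp, since $|\log\hat f_S|=O(m)$ on $mC$.

\begin{corollary}\label{C:Chain}
Let $X$ be aperiodic and finitely supported, and fix $m\geq1$. Then $\hat f_S(z)$ has the form $\prod_{n=1}^{N-1}\psi_n(z_n,z_{n+1})$ on $m\Omega$ if and only if $X$ splits at every time $1<n<N$.
\end{corollary}

\begin{remark}
The constants above depend on the law of $X$. Theorem~\ref{T:Gap}(ii) makes no claim for small $m$. Unlike the identity in \cite{Goodman}, both theorems assume scalar steps. We do not know whether the gap in Theorem~\ref{T:Gap} persists for vector-valued steps, or for laws that are not of polynomial type.
\end{remark}

\subsection{Examples}

\begin{example}
Condition \eqref{Affine} has a long history. It defines the compound autoregressive models of Darolles, Gouri\'eroux and Jasiak \cite{DGJ}. In exponential family terms it says that $X_{<n}$ is a \emph{cut}; Barndorff-Nielsen and Koudou \cite{BNK} characterise cuts in several ways, including through the variance function. The affine class is larger than the recursively compounded one. For instance, take $X_1$ with support $\{0,1,2\}$ and $X_2\sim\mathrm{Binomial}(2-X_1,\frac12)$. The conditional variance decreases with $X_1$, which compounding cannot produce. By Theorem~\ref{T:Gap}, no enlargement beyond the affine class is possible among aperiodic processes of polynomial type.
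\end{example}

\begin{example}
Oketch, Fewster and Goodman \cite{OFG} apply the saddlepoint approximation to integer linear images of latent multinomial or Poisson counts. Such vectors are of polynomial type. For $N=2$, the quotient $\hat f_S/\hat f_{S_1}$ is the \emph{double saddlepoint approximation} \cite{BNC,Skovgaard} to the law of $S_2$ given $S_1$, and $R_m$ compares it with the single saddlepoint approximation built from the exact conditional CGF. Expansions such as \eqref{Expansion} are classical in this setting. What Theorem~\ref{T:Gap} adds is that, in the aperiodic case, the coefficient of $1/m$ vanishes identically only for a cut.
\end{example}

\begin{example}
Let $X_2$ be uniform on $\{0,1,2\}$. Let $X_1=X_3=0$ if $X_2<2$, and let $X_1,X_3$ be independent fair coin flips if $X_2=2$. Then $X$ is an aperiodic Markov chain that does not split at time $2$. By Theorem~\ref{T:Split}, both $f_S$ and $\hat f_S$ are exponentially far from every Markov law.

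In contrast, extend Example~\ref{ex:HW} by letting $X_3-X_2$ be an independent fair coin flip. This chain splits at time $2$ but is not affine. So $\hat f_S$ is an exact product over consecutive pairs, although it is not the product in \eqref{Ratio}.
\end{example}

\begin{example}[Random forests]\label{ex:Forest}
The bound \eqref{ExpBound} can fail for infinite support. Take a Poisson collection of labelled trees whose edges are coloured red or blue, each coloured tree on $k$ vertices having intensity $\lambda^k/k!$, where $0<\lambda<1/(2e)$. Let $X_1,X_2,X_3$ count red edges, vertices and blue edges. Given $X_2=2$, the events $X_1=1$ and $X_3=1$ are each possible but are incompatible. Hence $X$ is not Markov and does not split at time $2$.

With $\theta=e^r+e^t$, Cayley's formula gives
\[
  K_X(r,s,t)=\sum_{k\geq1}\frac{k^{k-2}}{k!}(\lambda e^s)^k\theta^{k-1}+\text{const}.
\]
Put $y=\partial K_X/\partial s$. The standard identities for the tree function \cite[Section II.5]{FS} give, in the interior of the domain of convergence, $\theta y<1$, $s=\log(y/\lambda)-\theta y$ and $K_X=y-\theta y^2/2+\text{const}$. Therefore
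\[
  K_X-sy=y-y\log(y/\lambda)+\tfrac12y^2e^r+\tfrac12y^2e^t+\text{const},\qquad
  \frac{\partial^2K_X}{\partial s^2}=\frac{y}{1-\theta y}.
\]
The saddlepoint equations are $x_1=y^2e^r/2$, $x_2=y$ and $x_3=y^2e^t/2$. At their solution, $\det K_X''=x_1x_2x_3/(1-\theta y)$ and $\theta y=2(x_1+x_3)/x_2$. It follows that
\[
  \hat f_S(z)=\phi(z_1,z_2)\,\psi(z_2,z_3)\sqrt{1-2(z_1+z_3)/z_2}
\]
for suitable $\phi,\psi$, on the cone $\{z_1,z_3>0,\ 2(z_1+z_3)<z_2\}$ where the saddlepoint exists. For $z/m$ in a compact subset of this cone, $\hat f_S$ stays within a bounded factor of a product as $m\to\infty$, without being one.
\end{example}

\section{Proofs}

Both lower bounds are proved by continuing the CGF to complex arguments. For Theorem~\ref{T:Gap} we examine the points where the saddlepoint equation for the past branches. For Theorem~\ref{T:Split} we examine the zeros of the MGF.

\subsection{Conventions and standard facts}

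Subscripts on $K$, $L$ and $I$ denote partial derivatives, so that $K_s$ is a gradient and $K_{ss}$ a Hessian when $s$ is a vector.

Let $X$ be aperiodic with an everywhere finite MGF. Then $K_X'$ is an analytic diffeomorphism from $\R^N$ onto $\Omega$ \cite[Chapter 9]{BN}. The Legendre transform $I$ of $K_X$ satisfies $I'(x)=\hat s(x)$ and $I''(x)=K_X''(\hat s(x))^{-1}$, and
\begin{equation}\label{RateForm}
  \log\hat f_S(mx)=-mI(x)+\tfrac12\log\det I''(x)-\tfrac N2\log(2\pi m).
\end{equation}
Aperiodicity means that
\begin{equation}\label{Aperiodic}
  |M_X(s+\ii\theta)|<M_X(s)\qquad\text{for } s\in\R^N,\ \theta\in[-\pi,\pi]^N\setminus\{0\}.
\end{equation}
Fourier inversion and Laplace's method then give the classical expansion \cite{BNC,Butler}
\begin{equation}\label{Classical}
  f_S(mx)=\hat f_S(mx)\left(1+\frac{T[K_X](\hat s(x))}{m}+O(m^{-2})\right),
\end{equation}
uniformly for $mx\in\Z^N$ and $x$ in compact subsets of $\Omega$. The correction $T[K]$ is a universal polynomial in the third and fourth derivatives of $K$ and the entries of $(K'')^{-1}$; it is displayed in \cite[equation (8)]{OFG}. We need its explicit form only in one dimension:
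\begin{equation}\label{T1}
  T[K]=\frac{K''''}{8(K'')^2}-\frac{5(K''')^2}{24(K'')^3}.
\end{equation}
If $X$ is aperiodic or of polynomial type, then so is each initial segment $X_{\leq n}$.

\subsection{Affine steps}

The following lemma is the change of variables from the first proof in \cite{Goodman}.

\begin{lemma}\label{L:Affine}
Let $(U,Y)$ be an aperiodic pair of integer random vectors with an everywhere finite MGF. Suppose that $K_{Y|U=x}(t)=\alpha(t)+g(t)\cdot x$ on the support of $U$. Then
\[
  \hat f_{U,Y}(x,y)=\hat f_U(x)\;\hat f[\alpha+g\cdot x](y)
\]
in the interior of the convex hull of the support of $(U,Y)$. The sum of $m$ copies of $(U,Y)$ satisfies the same hypothesis with $m\alpha$ in place of $\alpha$.
\end{lemma}

\begin{proof}
The functions $\alpha$ and $g$ are linear combinations of conditional CGFs, so they are smooth. The joint CGF is $K(s,t)=\alpha(t)+K_U(s+g(t))$. Multiplying it by $m$ gives the last assertion. With $\sigma=s+g(t)$,
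\[
  K(s,t)-s\cdot x-t\cdot y=\bigl[K_U(\sigma)-\sigma\cdot x\bigr]+\bigl[\alpha(t)+g(t)\cdot x-t\cdot y\bigr].
\]
The map $(s,t)\mapsto(\sigma,t)$ has Jacobian determinant $1$. It therefore preserves the critical value and the determinant of the Hessian at the critical point. The second bracket is convex, because $x$ is a convex combination of support points of $U$. Its critical point is non-degenerate, and hence unique.
\end{proof}

\subsection{The coefficient of \texorpdfstring{$1/m$}{1/m}}\label{ss:Correction}

In this subsection and the next, $X$ is aperiodic and of polynomial type. Fix $n\geq2$ and put $d=n-1$. Write $K(s,t)$ and $M(s,t)$ for the CGF and MGF of $(X_{<n},X_n)$, with $s\in\R^d$ and $t\in\R$, and write $(x,y)=(K_s,K_t)$ for the mean coordinates. Set
\[
  \Delta=\det K_{ss},\qquad H=\det K''.
\]
Let $s(x,t)$ solve $K_s(s,t)=x$, and define
\[
  L(x,t)=K(s(x,t),t)-s(x,t)\cdot x .
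\]
Then $L_t=y$ and $L_{tt}=H/\Delta$. Let $a_n(x,y)=T[K]$ and $b_n(x,y)=T[L(x,\cdot)]$, both evaluated at the saddlepoint $(\hat s,\hat t)$ for $(x,y)$. Let $a_1=b_1$ be the correction $T[K_{X_1}]$ at its saddlepoint.

Put $W=H/\Delta$. At fixed $x$ we have $\partial_t=W\partial_y$, so \eqref{T1} becomes
\begin{equation}\label{bFormula}
  b_n=\frac{\partial_y^2W}{8}-\frac{(\partial_yW)^2}{12\,W}.
\end{equation}

\begin{lemma}\label{L:Conditional}
Uniformly for $(mx,my)\in\Z^n$, with $(x,y)$ in a compact subset of the interior of the convex hull of the support of $X_{\leq n}$,
\[
  \P(S_n=my\mid S_{<n}=mx)=\hat f_{S_n\,|\,S_{<n}=mx}(my)\left(1+\frac{b_n(x,y)}m+O(m^{-2})\right).
\]
\end{lemma}

\begin{proof}
By compactness we may keep $(x,y)$ in a small neighbourhood of one point, whose saddlepoint is $(s_0,t_0)$. Let $G_m(t)=\E(e^{tS_n};\,S_{<n}=mx)$. For all complex $s$ and $t$,
\begin{equation}\label{Inversion}
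  G_m(t)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}M(s+\ii\theta,t)^m\,e^{-m(s+\ii\theta)\cdot x}\,d\theta .
\end{equation}
The function $s(x,t)$ extends holomorphically to $t$ in a complex disc $D$ around $t_0$. Take $s=s(x,t)$ in \eqref{Inversion}. The integrand is then $e^{mL(x,t)}$ times the $m$th power of a function equal to $1-\frac12\theta\cdot K_{ss}\theta+O(|\theta|^3)$. If $D$ is small, this function has modulus at most $e^{-c|\theta|^2}$, by Taylor's theorem near $\theta=0$ and by \eqref{Aperiodic} and continuity elsewhere. Laplace's method gives
\begin{equation}\label{Gm}
  G_m(t)=(2\pi m)^{-d/2}\Delta^{-1/2}e^{mL(x,t)}\bigl(1+O(1/m)\bigr)
\end{equation}
uniformly on $D$.

Put $\kappa_m=m^{-1}\log G_m$. Up to an additive constant, $m\kappa_m$ is the conditional CGF of $S_n$. By \eqref{Gm} and Cauchy's estimates, each derivative of $\kappa_m$ of positive order is within $O(1/m)$ of the corresponding $t$-derivative of $L$ on a smaller disc. Since $L_{tt}>0$ for real $t$, the conditional saddlepoint $\hat t_m$ exists for large $m$, and $\hat t_m=\hat t+O(1/m)$.

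Now invert once more:
\[
  \P(S_{<n}=mx,\,S_n=my)=\frac1{2\pi}\int_{-\pi}^{\pi}G_m(\hat t_m+\ii\vartheta)\,e^{-m(\hat t_m+\ii\vartheta)y}\,d\vartheta .
\]
Fix a small $\varepsilon>0$. For $\varepsilon\leq|\vartheta|\leq\pi$, use \eqref{Inversion} with the real vector $s=s(x,\hat t_m)$. By \eqref{Aperiodic} and \eqref{Gm}, $G_m(\hat t_m+\ii\vartheta)/G_m(\hat t_m)$ is exponentially small. For $|\vartheta|\leq\varepsilon$, Laplace's method applies uniformly to the functions $\kappa_m$. After division by $G_m(0)$, it yields the conditional saddlepoint approximation multiplied by $1+T[\kappa_m](\hat t_m)/m+O(m^{-2})$. Finally, $T[\kappa_m](\hat t_m)=b_n(x,y)+O(1/m)$.
\end{proof}

The true probabilities factor exactly. Hence \eqref{Classical} and Lemma~\ref{L:Conditional} give
\begin{equation}\label{OneStep}
  \log\frac{\hat f_{S_{\leq n}}(z_{\leq n})}{\hat f_{S_{<n}}(z_{<n})\,\hat f_{S_n\,|\,S_{<n}=z_{<n}}(z_n)}
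  =\frac{\delta_n(z_{\leq n}/m)}m+O(m^{-2}),
  \qquad \delta_n=a_{n-1}+b_n-a_n .
\end{equation}
Summing over $n$ proves \eqref{Expansion}, with $\delta=\delta_2+\dotsb+\delta_N$.

In Example~\ref{ex:HW}, the cell probabilities with mean $(1,y)$ are $y$, $1-2y$ and $y$. Stirling's formula gives $a_2=\frac1{12}\bigl(1-\frac2y-\frac1{1-2y}\bigr)$, and \eqref{T1} gives $a_1(1)=-\frac18$. Also $W=y(1-2y)/2$, so \eqref{bFormula} gives $b_2=\frac1{12}-\frac1{24y}-\frac1{12(1-2y)}$. These combine to give \eqref{HW}.

\subsection{Proof of Theorem~\ref{T:Gap}}

We must show that $b_n-a_n$ depends on $y$ unless step $n$ is affine. Write $u_i=e^{s_i}$, $v=e^t$ and $M=P(u,v)e^{Q(u,v)}$, and let
\[
  \cU=\{(u,v)\in(\C^*)^d\times\C^*:\ P(u,v)\neq0\}.
\]
This is a smooth irreducible variety of dimension $d+1$. All derivatives of $K$ of positive order are regular functions on $\cU$; in particular, so are $x$, $y$, $\Delta$ and $H$. Where $H\neq0$, the pair $(x,y)$ gives local coordinates and $a_n$ is regular. Formula \eqref{bFormula} defines $b_n$ as a rational function on $\cU$, regular where $H\Delta\neq0$.

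For each $v$, the equation $K_s=x$ branches at the values of $x$ attained on $\{\Delta=0\}$. This branch locus is an instance of the \emph{logarithmic discriminant} studied in \cite{KKT,GST}. We show first that if $b_n-a_n$ does not depend on $y$, then the branch locus stays inside a fixed hypersurface as $v$ varies. We then show that this forces step $n$ to be affine.

\begin{lemma}[Moving branch points create poles]\label{L:Pole}
Suppose that $\partial_y(b_n-a_n)=0$ identically. Then there is a non-zero polynomial $q$ on $\C^d$ such that $\Delta\neq0$ at every point of $\cU$ where $q(x)\neq0$.
\end{lemma}

\begin{proof}
The hypothesis is an identity between rational functions on the positive real points of $\cU$. It therefore holds throughout $\{H\Delta\neq0\}$.

The map $x\colon\cU\to\C^d$ is dominant, and $\{\Delta=0\}$ has dimension at most $d$. By generic smoothness \cite[III.10.7]{Hartshorne} and the theorem on fibre dimensions, we can choose $q\neq0$ with the following property. If $\Gamma$ is the fibre over a point where $q\neq0$, then the Jacobian $(K_{ss}\ \,K_{st})$ has rank $d$ everywhere on $\Gamma$, and $\Delta$ has finitely many zeros on $\Gamma$.

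Suppose that $\Delta(p)=0$ at a point $p$ of such a fibre. We claim that $H(p)\neq0$. By the rank condition, the kernel of the symmetric matrix $K_{ss}$ is spanned by a single vector $\omega$, and $\omega\cdot K_{st}\neq0$. Let $(\xi,\xi')\in\C^d\times\C$ lie in the kernel of $K''$, so that
\[
  K_{ss}\xi+K_{st}\xi'=0,\qquad K_{st}\cdot\xi+K_{tt}\xi'=0 .
\]
Pairing the first equation with $\omega$ gives $\xi'=0$. Then $\xi$ is a multiple of $\omega$, and the second equation gives $\xi=0$. This proves the claim.

Consequently $y$ is a local coordinate on the curve $\Gamma$ at $p$, and $a_n$ is holomorphic at $p$. On the other hand, $W=H/\Delta$ has a pole there, say $W\sim\gamma(y-y(p))^{-k}$ with $\gamma\neq0$ and $k\geq1$. By \eqref{bFormula},
\[
  b_n\sim\gamma\left(\frac{k(k+1)}8-\frac{k^2}{12}\right)(y-y(p))^{-k-2}
  =\frac{\gamma\,k(k+3)}{24}\,(y-y(p))^{-k-2}.
\]
The coefficient is non-zero for every $k\geq1$. This is impossible, since $b_n-a_n$ is constant on a punctured neighbourhood of $p$ in $\Gamma$.
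\end{proof}

\begin{lemma}[A fixed branch locus forces an affine step]\label{L:Rigid}
If a polynomial $q$ as in Lemma~\ref{L:Pole} exists, then step $n$ is affine.
\end{lemma}

\begin{proof}
Let $\beta=K_{ss}^{-1}K_{st}$, a vector of rational functions on $\cU$. The main task is to show that $\beta$ depends only on $v$.

The map $(x,v)\colon\cU\to\CP^d\times\C^*$ has Jacobian $\Delta\not\equiv0$ in the coordinates $s,t$. It is therefore a finite unramified covering over the complement of some hypersurface $Z$, which we take to include the points where $x$ is at infinity. Its local inverses are the branches of an algebraic function $u(x,v)$. Differentiating $K_s=x$ shows that, on each branch,
\begin{equation}\label{beta}
  \beta_i=-\partial_t\log u_i\qquad\text{at fixed }x .
\end{equation}

Let $Z_0$ be an irreducible component of $Z$ that is not of the form $\{v=\text{const}\}$. We claim that every branch of $\beta$ is bounded near a generic point of $Z_0$. Take local coordinates $(\eta,\zeta)$ at such a point, with $Z_0=\{\eta=0\}$. On each branch we have Puiseux representations
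\begin{equation}\label{Puiseux}
  u_i=\eta^{\nu_i}\tilde u_i\quad(1\leq i\leq d),\qquad P(u,v)=\eta^{\nu_0}\tilde P .
\end{equation}
Here the $\nu_i$ are rational constants, and $\tilde u_i,\tilde P$ are non-vanishing holomorphic functions of $(\eta^{1/\ell},\zeta)$ for some integer $\ell\geq1$. There are two cases.

\emph{Case 1: $Z_0$ does not dominate $\CP^d$.} Then $Z_0=Z_1\times\C^*$ for a hypersurface $Z_1\subset\CP^d$, possibly the hyperplane at infinity. We may take $t$ as one of the coordinates $\zeta$, and take $\eta$ and the remaining coordinates to be functions of $x$ alone. By \eqref{beta}, $\beta_i=-\partial_t\log\tilde u_i$, which is bounded.

\emph{Case 2: $Z_0$ dominates $\CP^d$.} Near a generic point, $x$ is finite, $q(x)\neq0$, and $Z_0$ is a graph $t=\tau(x)$. The function $\tau$ is not constant, so we may assume that $\partial\tau/\partial x_j\neq0$ for some $j$. Take $\eta=t-\tau(x)$. Through any nearby point of $Z_0$, consider the line on which only $x_j$ varies. On this line $\eta$ is a local coordinate, and the relation $K_s=x$ gives
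\[
  d\log P+dQ=\sum_{i=1}^d x_i\,d\log u_i .
\]
These are meromorphic forms in $\eta^{1/\ell}$, and the exact form $dQ$ has no residue. Comparing residues at $\eta=0$ gives
\[
  \nu_0=\sum_{i=1}^d\nu_ix_i .
\]
(Compare the description in \cite{SvdV} of the data for which critical points escape to the boundary.) This relation holds for an open set of $x$, so $\nu_0=\nu_1=\dotsb=\nu_d=0$. By \eqref{Puiseux}, the branch $(u,v)$ converges to a point of $\cU$ as $\eta\to0$. At that point $q(x)\neq0$, so $\Delta\neq0$ and $\beta$ is regular. The claim follows.

The elementary symmetric functions of the branches of $\beta_i$ are rational functions on $\CP^d\times\C^*$. By the claim, their poles lie in finitely many sets $\{v=\text{const}\}$. For any other $v$ they are holomorphic on $\CP^d$, and hence constant. So for generic $v$ the rational function $\beta_i(\cdot,v)$ takes finitely many values, and it too is constant.

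Returning to real arguments, we have $K_{st}=K_{ss}\beta(t)$. Therefore $K_t-\beta(t)\cdot K_s$ is a function $\gamma(t)$ of $t$ alone. Multiplying by $M$ gives
\[
  \sum_x e^{s\cdot x}\,\E\bigl(e^{tX_n};\,X_{<n}=x\bigr)\Bigl[K'_{X_n\,|\,X_{<n}=x}(t)-\beta(t)\cdot x-\gamma(t)\Bigr]=0
\]
for all $s$, where the sum is over the support of $X_{<n}$. By uniqueness of Laplace transforms, each bracket vanishes. Integrating from $0$ to $t$ gives \eqref{Affine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Gap}]
The expansion \eqref{Expansion} was proved in Section~\ref{ss:Correction}. If step $n$ is affine, Lemma~\ref{L:Affine} shows that the ratio in \eqref{OneStep} equals $1$ for every $m$. This proves (i). By continuity it also shows that $\delta_n=0$ for each affine step.

If $X$ is not affine, let $n$ be its last non-affine step. Then $\delta=\delta_2+\dotsb+\delta_n$, and the only part of this sum that involves $x_n$ is $b_n-a_n$. By Lemmas~\ref{L:Pole} and~\ref{L:Rigid}, $\partial\delta/\partial x_n$ is not identically zero. So $\delta$ is a non-constant analytic function on the connected set $\Omega$, and its zero set has measure zero. The two-sided bound now follows from \eqref{Expansion}.
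\end{proof}

\subsection{Proof of Theorem~\ref{T:Split}}

Now $X$ is aperiodic and finitely supported. Write $K(r,s,t)$ and $M(r,s,t)$ for the CGF and MGF of $(X_{<n},X_n,X_{>n})$, where $s$ is a scalar. Put $u=e^r$, $v=e^s$ and $w=e^t$, coordinatewise. Call a function $h(r,t)$ \emph{additive} if all its mixed derivatives $h_{rt}$ vanish.

\begin{lemma}[The exponent detects splitting]\label{L:Roots}
If $I_{ij}=0$ on $\Omega$ for all $i<n<j$, then $X$ splits at time $n$.
\end{lemma}

\begin{proof}
Deleting the $n$th row and column of $I''=(K'')^{-1}$ leaves a block-diagonal matrix. Its inverse is the Schur complement of $K_{ss}$ in $K''$, which is therefore block-diagonal too. Thus
\begin{equation}\label{Schur}
  K_{rt}=\frac{K_{rs}K_{st}}{K_{ss}} .
\end{equation}
This is an identity between rational functions of $(u,v,w)$, so it holds for complex arguments.

Fix a generic real point $(r_0,t_0)$. For $(r,t)$ in a small complex polydisc around it, factor $M$ as a Laurent polynomial in $v$:
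\begin{equation}\label{Factor}
  M=c(u,w)\,v^k\prod_{j=1}^J\left(1-\frac v{\rho_j}\right)^{\mu_j}.
\end{equation}
Here $c$ is a Laurent polynomial that does not vanish on the polydisc, the $\mu_j$ are positive integers, and $J\geq1$. The roots $\rho_j=e^{\sigma_j(r,t)}$ are distinct, holomorphic in $(r,t)$ and algebraic in $(u,w)$.

\emph{Step 1: $\log c$ is additive.} As $v\to0$ we have $M=cv^k(1+c_1v^\ell+\dotsb)$ for some $\ell\geq1$, where $c_1\neq0$ on the polydisc by genericity. Then $K_{ss}\sim\ell^2c_1v^\ell$, while $K_{rs}$ and $K_{st}$ are $O(v^\ell)$. So the right-hand side of \eqref{Schur} tends to $0$. The left-hand side tends to $(\log c)_{rt}$.

\emph{Step 2: expansion at a root.} Fix $j$ and put $\varepsilon=s-\sigma_j(r,t)$. Then $K=\mu_j\log\varepsilon+h(r,t,\varepsilon)$, with $h$ holomorphic near $\varepsilon=0$. For large complex $y$, the equation $K_s=y$ has a solution $\varepsilon=\mu_j/y+O(y^{-2})$ that is holomorphic in $(r,t,1/y)$. Along this solution,
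\[
  K-sy=-y\,\sigma_j(r,t)+\mu_j\log(\mu_j/y)-\mu_j+h(r,t,0)+O(1/y),
\]
with an error term holomorphic in $(r,t,1/y)$. At fixed $y$, the mixed derivatives of the left-hand side are $K_{rt}-K_{rs}K_{st}/K_{ss}$, which vanish by \eqref{Schur}. Hence $\sigma_j$ and $h(r,t,0)$ are both additive. By \eqref{Factor},
\[
  h(r,t,0)=\log c+k\sigma_j+\sum_{i\neq j}\mu_i\log(1-\rho_j/\rho_i)+\text{const}.
\]
In view of Step 1, the sum over $i$ is additive as well.

\emph{Step 3: each ratio of roots is independent of $r$ or independent of $t$.} With $j$ still fixed, Step 2 lets us write
\begin{equation}\label{Separated}
  \frac{\rho_j}{\rho_i}=A_i(u)B_i(w),\qquad
  \prod_{i\neq j}\bigl(1-A_i(u)B_i(w)\bigr)^{\mu_i}=A_0(u)B_0(w).
\end{equation}
Each factor is obtained, up to a constant, by setting $t=t_0$ or $r=r_0$, so it is a non-zero algebraic function. Choose an irreducible variety $V_1$ on which the $A_i$, including $A_0$, are single-valued, regular and nowhere zero. Choose $V_2$ likewise for the $B_i$. By analytic continuation, the second identity in \eqref{Separated} holds on all of $V_1\times V_2$.

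A non-constant regular function on an irreducible variety omits only finitely many values. So if $A_i$ and $B_i$ were both non-constant for some $i\neq j$, we would have $A_iB_i=1$ at some point of $V_1\times V_2$. There the left-hand side of the identity would vanish and the right-hand side would not. Hence $A_i$ or $B_i$ is constant.

\emph{Step 4: conclusion.} The conditions ``$\rho_j/\rho_i$ is independent of $r$'' and ``$\rho_j/\rho_i$ is independent of $t$'' define two equivalence relations on $\{1,\dotsc,J\}$. By Step 3, every pair is related by at least one of them. It follows that one of the two relates all pairs. By symmetry, suppose that all the ratios are independent of $t$.

Since the $\sigma_j$ are additive, $\sigma_j(r,t)=\sigma_j(r,t_0)-g(t)$ with the same function $g$ for every $j$. Together with Step 1 and \eqref{Factor}, this gives
\[
  M(r,s,t)=e^{\alpha(t)}M(r,s+g(t),t_0)
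\]
for some $\alpha$, for all $s$ and all $(r,t)$ in the polydisc. Compare the coefficients of each monomial in $(u,v)$ and take logarithmic derivatives in $t$. For every support point $x_{\leq n}$ and all real $t$ near $t_0$, we obtain
\[
  K'_{X_{>n}\,|\,X_{\leq n}=x_{\leq n}}(t)=\alpha'(t)+x_n\,g'(t).
\]
Being an affine function of $x_n$ is a linear condition on the left-hand sides, which are analytic in $t$. It therefore holds for all real $t$. Integrating from $t=0$ shows that $X$ splits at time $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Split}]
For (i), suppose by symmetry that the conditional CGF of $X_{>n}$ is $\alpha(t)+x_ng(t)$. Lemma~\ref{L:Affine} gives
\[
  \hat f_S(z)=\hat f_{S_{\leq n}}(z_{\leq n})\;\hat f[m\alpha+z_ng](z_{>n}),
\]
which has the form \eqref{Product}.

For (ii), Lemma~\ref{L:Roots} provides $i<n<j$ with $I_{ij}\not\equiv0$. Choose a closed cube $C\subset\Omega$ on which $|I_{ij}|\geq\gamma>0$. There is an $\varepsilon>0$ such that, for large $m$, the cube $mC$ contains four lattice points
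\[
  z,\qquad z+he_i,\qquad z+he_j,\qquad z+he_i+he_j
\]
with $h\geq\varepsilon m$, where $e_i,e_j$ are coordinate vectors. Take the sum over these points with signs $+,-,-,+$. For the logarithm of any product \eqref{Product}, this sum is zero. For $\log\hat f_S$, by \eqref{RateForm}, it has absolute value at least $\gamma\varepsilon^2m-O(1)$. This proves \eqref{ExpBound}, and \eqref{Classical} gives the same bound for $f_S$.

It remains to exclude an exact product for any single $m$. Suppose that $\hat f_S(mx)$ has the form \eqref{Product} for $x$ in an open cube. Then its logarithm has vanishing $(i,j)$ mixed derivative there. Let $\tilde x$ be obtained from $x$ by replacing $x_j$ with a new variable $\tilde x_j$, and put $\Lambda=\partial_i\log\det I''$. By \eqref{RateForm},
\[
  \chi:=\hat s_i(x)-\hat s_i(\tilde x)=\frac{\Lambda(x)-\Lambda(\tilde x)}{2m},
\]
where $\hat s_i=\partial I/\partial x_i$. The saddlepoint equations are rational in the exponentials of the saddlepoint coordinates. So $e^{\hat s_i}$, $I''$ and $\Lambda$ are algebraic functions of $x$. Thus both $\chi$ and $e^\chi$ are algebraic functions of $(x,\tilde x_j)$.

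This forces $\chi$ to be constant. Otherwise, restrict to a line on which $\chi$ is non-constant, and pass to a compact Riemann surface on which $\chi$ and $e^\chi$ are meromorphic. At a pole of $\chi$, the form $d\chi$ has a pole of order at least two. But $d\chi=d(e^\chi)/e^\chi$ has only simple poles.

Setting $\tilde x_j=x_j$ shows that the constant is $0$. Hence $I_{ij}=0$ on the cube, and so on $\Omega$ by analyticity. This contradicts the choice of $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Chain}]
A product over consecutive pairs has the form \eqref{Product} for every $n$, so splitting is necessary by Theorem~\ref{T:Split}(ii). Conversely, if $X$ splits at every time, then $\partial_i\partial_j\log\hat f_S=0$ whenever $|i-j|\geq2$. Since $m\Omega$ is convex, $\partial_1\log\hat f_S$ is a function of $(z_1,z_2)$. Subtracting a smooth antiderivative of it in $z_1$ leaves a function of $(z_2,\dotsc,z_N)$ on a convex set, with the same vanishing mixed derivatives. The result follows by induction on $N$.
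\end{proof}

\end{document}
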